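# A Quasi-Polynomial Approximation Scheme for Contamination Detection in Planar Networks with Independent Random Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We study where to place sensors so as to maximize the probability of detecting a contaminant, when every pipe passes the contaminant independently with its own probability. Submodularity guarantees 63% of the optimum, and on arbitrary networks this is the limit of efficient algorithms. We prove that the limit disappears on planar networks, and on all networks that exclude a fixed minor. For every fixed $\varepsilon>0$, a randomized quasi-polynomial time algorithm achieves a $1-\varepsilon$ fraction of the optimum in expectation. This requires the optimal detection probability to be at least inverse polynomial, which is automatic if every node is an affordable sensor location. The network may have directed cycles and two-way pipes. Transport probabilities and sensor costs are arbitrary, and sensors may fail independently. In particular, influence maximization in the independent cascade model has a quasi-polynomial approximation scheme on all planar graphs, directed or undirected. Objectives that depend on the time of detection are not covered.

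**Keywords:** Sensor placement, contamination detection, independent cascade, planar graphs, approximation schemes.

## Introduction

Krause *et al.* (2008) showed that the benefit of a sensor placement in a water network is submodular, so that greedy selection achieves a $1-1/e\approx 63\%$ fraction of the optimum. Their online bounds certified much better scores on realistic networks. This leaves a basic question open. Can placements close to the optimum be *guaranteed* on such networks?

Submodularity alone cannot give that guarantee, because it ignores the network. Pipes, however, are laid out in a nearly planar pattern, and planar optimization problems often have approximation schemes. The obstacle is uncertainty. Each realization of the transport process is planar, but a placement must serve all realizations at once. With arbitrary correlations between pipes, even a star encodes the general maximum coverage problem.

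We show that for the likelihood of detection, planarity and independence together suffice. Our contributions are:

- An approximation scheme with quasi-polynomial running time for minor-free networks with independent pipes, whenever the optimum is at least inverse polynomial (Theorem 1). It allows cycles and respects the budget exactly. It makes no assumption on how far contaminants spread.
- An entropy inequality for independent transport on arbitrary directed graphs (Theorem 2). It lets us replace the effect of sensors already placed by logarithmically many samples.
- A separator theorem for random detection regions in minor-free networks (Theorem 3). After a few sensors are added and a few are set aside, one *fixed* balanced cut is crossed by only polylogarithmically many regions in expectation.
- Extensions to sensor failures, two-way pipes, influence maximization and randomized placement against an adversary.

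The result concerns what can be guaranteed. The constants are far too large for practical use, and we report no experiments.

## Related work

Independent transport is the independent cascade model of Kempe *et al.* (2003), with the arcs reversed. Leskovec *et al.* (2007) connect that model to outbreak detection. The ratio $1-1/e$ is achievable with arbitrary costs (Sviridenko, 2004) and is optimal on general directed graphs (Feige, 1998). On undirected graphs, greedy selection does better by a small constant (Khanna and Lucier, 2014), but the problem is APX-hard (Schoenebeck and Tao, 2019). Approximation schemes are known on trees (Bharathi *et al.*, 2007; Liu and Tao, 2026). We know of no published scheme for general planar graphs, or for undirected planar graphs.

For *deterministic* coverage with planar structure, separators give approximation schemes through local search (Chaplick *et al.*, 2018) or recursion (Pilipczuk *et al.*, 2018). These arguments give a different separator for each realization, whereas we need a common one.

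Our proofs borrow several ideas.

- Separators from multicommodity flows go back to Leighton and Rao (1999). We use the polymatroid version of Chekuri *et al.* (2012).
- We extract a minor from random flow paths as Biswal *et al.* (2010) do. Lee (2017) applies such flows to deterministic regions.
- Our lower tail bound adapts the argument of Janson (1990).
- Our summaries use sparsification by sampling, in the spirit of Althöfer (1994).

## Sensor placement objectives

A network is a directed graph $G=(V,E)$ on $n$ nodes. Cycles and opposite arcs are allowed. We call $G$ *$K_h$-minor-free* if its underlying undirected graph has no $K_h$ minor. Planar networks satisfy this with $h=5$.

In a random *configuration* $\omega$, each arc $e$ is open with probability $p_e$, independently. Node $v$ *reaches* $s$ if there is a path of open arcs from $v$ to $s$, possibly of length zero. Let $\mathrm{In}(A)$ be the set of nodes that reach some node of $A$. Let $\mathrm{Out}(v)$ be the set of nodes that $v$ reaches.

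An intrusion occurs at $v$ with probability $w_v$, independently of $\omega$. We are given sensor locations $S\subseteq V$, costs $c_s\ge0$ and a budget $B$. For any vector $x$, we write $x(A)=\sum_{s\in A}x_s$. The score of a placement $A\subseteq S$ is
$$R(A)=\sum_v w_v\Pr[v\in \mathrm{In}(A)],$$
and $OPT=\max\{R(A):c(A)\le B\}$. For an induced subgraph $\Gamma$, we define $\mathrm{In}_\Gamma$, $\mathrm{Out}_\Gamma$ and $R_\Gamma$ using only the nodes of $\Gamma$.

**Example.** In the framework of Krause *et al.* (2008), a scenario is a pair $(v,\omega)$, and $R$ is the detection likelihood $Z_4$. By rescaling $w$, it also covers penalties that depend on the intrusion node and are avoided upon detection.

**Properties of the score.** The function $R$ is nondecreasing and submodular. The event $\{\mathrm{In}(F)=J\}$ depends only on arcs with head in $J$. The event $\{\mathrm{Out}(y)=I\}$ depends only on arcs with tail in $I$. Conditioned on either event, all other arcs keep their distribution. Hence, for $J=\mathrm{In}_\Gamma(F)$,
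$$R_\Gamma(F\cup A)=R_\Gamma(F)+\mathbb E\,R_{\Gamma-J}(A).\tag{1}$$

We use two correlation inequalities.

- *Harris (1960).* Two decreasing functions of independent arc states are nonnegatively correlated.
- *Van den Berg et al. (2006, Theorem 3.2, with arcs reversed).* Conditioned on $v\notin\mathrm{In}(t)$, any two increasing functions of the set $\mathrm{In}(t)$ are nonnegatively correlated.

Our main result is the following.

**Theorem 1.** *Fix $h\ge3$ and $\varepsilon\in(0,1)$. There is a randomized algorithm that, given a $K_h$-minor-free network with independent arcs and an integer $N\ge n$ with $OPT\ge1/N$, returns a placement $A$ with*
$$c(A)\le B\qquad\text{and}\qquad \mathbb E\,R(A)\ge(1-\varepsilon)\,OPT.$$
*Its running time is $\exp\big(C_{h,\varepsilon}(\log N)^{O(1)}\big)$ times a polynomial in the input length.*

If every node is an affordable location, then $OPT\ge\max_v w_v\ge1/n$, so we can take $N=n$. Proofs of the numbered statements appear at the end of the paper.

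## Algorithms for optimization

The algorithm first buys a few sensors and removes the part of the network that they monitor. It then cuts the network recursively. For each piece it keeps a short list of placements, one of which is nearly best whatever is chosen elsewhere.

**Conventions.** By adding isolated nodes of weight zero, we assume that $OPT\ge1/n$ and that $n$ is large in terms of $h$ and $\varepsilon$. It suffices to lose $O(\varepsilon)\,OPT$. A quantity is *negligible* if it can be made smaller than any prescribed inverse polynomial in $n$ by adjusting constants. All probabilities are estimated by simulation. To *test* $y\le\tau$ means to accept if $y\le\tau$ and to reject if $y>2\tau$. Our thresholds are at least inverse polynomial, so polynomially many samples give error probability $e^{-n}$ per estimate. We ignore these errors.

### Preprocessing the costs

We guess a number $\nu\in[OPT,2\,OPT]$. As in Sviridenko (2004), we also guess the first $\lceil1/\varepsilon\rceil$ sensors of an optimal placement in greedy order. Let $F_0$ consist of these and all locations of cost zero. If the optimal placement has no other sensors, $F_0$ is optimal. Otherwise, each other sensor in it has marginal value at most $\varepsilon\,OPT$ given $F_0$.

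Assign these other sensors their marginal values along a fixed order. Delete them in increasing order of value per cost, until at least an $\varepsilon$ fraction of their cost is gone. By submodularity, the remaining set $O$ satisfies
$$R(F_0\cup O)\ge(1-2\varepsilon)\,OPT.$$

From now on we measure costs in units of $\varepsilon(B-c(F_0))/(2n)$, rounded up. Put $B_0=\lfloor2n/\varepsilon\rfloor-n$. Then $c(O)\le B_0$, and $F_0\cup P\cup A$ is feasible whenever $c(P)\le n$ and $c(A)\le B_0$. We retain only the locations outside $F_0$ with cost at most $B_0$. Their costs are positive integers.

Since $O$ is unknown, we need guarantees for every individual location. Standard reweighting provides them.

**Lemma 1.** *Suppose that a procedure takes a distribution $\pi$ on the locations and returns an outcome, together with a set of rejected locations of expected $\pi$-mass at most $\eta$. Then $\lceil\eta^{-1}\ln n\rceil$ calls produce a list of outcomes such that each location is rejected by a uniformly chosen outcome with probability at most $3\eta$.*

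### Sampling the effect of placed sensors

By (1), after buying $F$ we must optimize an average over the networks $G-J$, where $J=\mathrm{In}(F)$. We want to use only a few samples of $J$. This would fail if sensors owed their value to rare choices of $J$.

For an intrusion node $v$ and a configuration $\omega$, let $q_s(v,\omega)$ be the probability that $v$ reaches $s$ in $\omega$ within $G-J$. Here $J$ is drawn from an *independent* configuration. With $\varphi(t)=t\ln(1/t)$, put
$$H_s=\sum_v w_v\,\mathbb E_\omega\big[q_s+\varphi(q_s)\big].$$
The first term gives the marginal value of $s$. The second is large if much of that value comes from small $q_s$.

**Theorem 2.** *Consider any network with independent arcs, any $F_0\subseteq V$ and any $x\in\mathbb R_{\ge0}^V$. Let $P$ contain each $s$ independently with probability $1-e^{-x_s}$, and let $F=F_0\cup P$. Then*
$$\mathbb E_P\sum_s x_sH_s\le3\,\mathbb E_P\,R(F).$$

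We call a sampled network $\Gamma_i=G-J_i$ a *layer*. For $M$ layers, we write $\hat R=\frac1M\sum_iR_{\Gamma_i}$.

**Lemma 2.** *In polynomial time we can compute a set $F=F_0\cup P$, a set $S_0$ of locations, $M=O_\varepsilon(\log n)$ layers and a set $S_1\subseteq S_0$. Given $(F,S_0)$, the sets $J_i$ are independent copies of $\mathrm{In}(F)$. For the correct guesses and $\Lambda=36M\nu/(\varepsilon^4B_0)$, the following hold.*

*(a) $\mathbb E\,c(P)\le\varepsilon^2B_0$, and each location lies in $S_1$ with probability at least $1-5\varepsilon$.*

*(b) For $s\in S_1$ and all $i$, $R_{\Gamma_i}(\{s\})\le\Lambda c_s$. For $s\in S_0$, this holds in expectation over the layer.*

*(c) Except with negligible probability, $|R(F)+\hat R(A)-R(F\cup A)|\le4\varepsilon\nu$ for all $A\subseteq S_1$ with $c(A)\le B_0$.*

### Cutting the network

The next theorem is the only place where the excluded minor is used.

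**Theorem 3.** *Let $G$ be $K_h$-minor-free with independent arcs. Let $F,U\subseteq V$ with $|U|\ge2$, let $1\le b\le n^{O(1)}$, and let $1/n\le\eta<1$. Let $\pi$ be a distribution on locations in $U$ with costs $c_s\ge1$, and put $x_s=b\pi_s/c_s$. Let $P$ contain each $s$ independently with probability $1-e^{-\eta x_s}$. Define the region of $s$ as*
$$Z_s=\mathrm{In}(s)\setminus\mathrm{In}(F\cup P).$$
*There is a number $K_0=C_h(\eta^{-1}\log n)^{O(1)}$ with the following property. Except with negligible probability, we can split $U$ in polynomial time into two parts, each of size at most $2|U|/3$, such that*
$$\Pr_\omega[Z_s\text{ meets the part not containing }s]\le K_0\,c_s/b\tag{2}$$
*for all locations $s$ outside a set of $\pi$-mass at most $\eta$.*

Take $k$ sensors of unit cost, with $b=k$ and $\pi$ uniform. In expectation, we add at most $\eta k$ sensors. We set aside at most $\eta k$. The expected number of remaining regions that cross the cut is then at most $K_0$.

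### Summarizing the rest of the placement

The few regions that cross a cut can carry much of the score, so we cannot ignore them. Their effect does have a short description.

Fix a network $\Gamma$. We say that $s\in X$ *escapes* $X$ if some node outside $X$ reaches $s$. This event depends only on arcs with head in $X$. Fix nested sets $U=W_0\subset\dots\subset W_k=V$ and budgets $1\le b=b_0\le\dots\le b_k\le n^{O(1)}$. The *cells* are $Q_0=U$ and $Q_j=W_j\setminus W_{j-1}$ for $j\ge1$.

- A placement $A\subseteq U$ is *admissible* if $c(A)\le b$ and each $s\in A$ escapes $W_{j-1}$ with probability at most $Kc_s/b_j$, for all $j\ge1$.
- A *context* $C\subseteq V\setminus U$ is *admissible* if, for all $j\ge1$, we have $c(C\cap Q_j)\le b_j$ and each $s\in C\cap Q_j$ escapes $Q_j$ with probability at most $Kc_s/b_j$.

In both cases we also require $R_\Gamma(\{s\})\le\Lambda c_s$ for all members.

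**Theorem 4.** *Let $\Gamma$ have independent arcs. Suppose that $1\le k=O(\log n)$, that $\Lambda\ge n^{-O(1)}$, and that $K\ge1$ and $1/\delta$ are polylogarithmic in $n$. In quasi-polynomial time we can generate a random family of $\exp((\log n)^{O(1)})$ functions with the following property. For each admissible context $C$, with probability at least $1-\delta$, some member $\Phi$ satisfies*
$$\big|\Phi(A)-\big(R_\Gamma(A\cup C)-R_\Gamma(C)\big)\big|\le\delta\Lambda b\quad\text{for all admissible }A.$$
*Each member can be evaluated to within $\delta\Lambda b$ in quasi-polynomial time.*

The error is proportional to the budget of $A$, even when $C$ is much larger. This lets us add the errors over all pieces.

### The recursive algorithm

Put
$$d=\lceil\log_{3/2}n\rceil,\qquad \eta=\frac{\varepsilon\nu}{d\Lambda B_0},\qquad K=\frac{4MdK_0}{\eta},\qquad\delta=\frac\eta M.$$
The numbers $1/\eta$, $K$ and $1/\delta$ are polylogarithmic.

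A *call* has a set $U$, a budget $b$, a set $F$, $M$ layers and a set of *usable* locations. It returns a list of placements of usable locations in $U$, each of cost at most $b$. The root call has $U=V$ and $b=B_0$. It takes $F$ and the layers from Lemma 2, and its usable set is $S_1$.

If $b=0$, or $S_0\cap U=\emptyset$, or $|U|=1$, the call returns all such placements, of which there are at most two. Otherwise it proceeds as follows.

1. Apply Lemma 1, with parameter $2\eta$, to Theorem 3 on the locations $S_0\cap U$. Reject the locations that fail the test of (2). If the cut procedure fails, use any balanced split. This gives a list of outcomes $(P,U',U'')$.
2. For each outcome, form child layers $\Gamma_i'=\Gamma_i-\mathrm{In}_{\Gamma_i}(P)$, using fresh configurations. For each usable $s$ and each $i$, test that $s$ escapes its part in $\Gamma'_i$ with probability at most $Kc_s/(2b)$. The locations that pass all tests stay usable.
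3. For each outcome and all nonnegative integers $b',b''$ with $b'+b''\le b$, make the calls $(U',b')$ and $(U'',b'')$ with $F\cup P$ and the child layers. Form all unions of one placement from each of the two lists.
4. Generate a family from Theorem 4 for each of this call's own layers. Here $W_j$ and $b_j$ are the set and budget of the $j$-th ancestor call. For each choice of one function per layer, keep the union from step 3 with the largest average value. Return these unions and $\emptyset$. At the root, return instead the union $A$ with the largest $\hat R$.

Step 1 never looks at the layers. Its sets $P$ only serve to delete nodes and are never bought.

The result is $F_0\cup P\cup A$, where $P$ is the set from Lemma 2. If $c(P)>n$, we omit $P$. We output the best result over all guesses, including the sets $F_0$ themselves.

### A note on the assumptions

Neither the excluded minor nor independence can simply be dropped. Take an instance of maximum coverage. Joining each element to the sets containing it, by arcs that are always open, gives a network with independent arcs. Alternatively, take a star with the intrusion at its center and one leaf per set. Let a random element open the arcs to the sets containing it. This network is planar, but its arcs are correlated. In both cases, improving on $1-1/e$ by a constant is NP-hard (Feige, 1998).

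## Extensions

### Sensor failures

To model a sensor at $s$ that works independently with probability $\rho$, attach a new node $s'$ of weight zero. Give the arc $s\to s'$ probability $\rho$, and make $s'$ the location. Several such nodes model different sensor types at one junction. Attaching leaves creates no $K_h$ minor, so Theorem 1 applies.

### Two-way pipes and influence maximization

Suppose a pipe is either open in both directions or closed. Replace it by two independent opposite arcs with the same probability. A search from $v$ examines each pipe at most once, so the distribution of $\mathrm{Out}(v)$ is unchanged, and so is $R$.

If we reverse all arcs and set $w_v=1/n$, then $nR(A)$ is the expected influence of the seed set $A$. Thus Theorem 1, with $N=n$, gives a quasi-polynomial approximation scheme for independent cascade influence maximization with $k$ seeds on every minor-free class, directed or undirected.

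### Adversarial intrusions

Suppose we randomize the placement, and an adversary who knows its distribution chooses the intrusion node. With $N\ge\max\{n,1/\varepsilon\}$, our algorithm has expected additive error at most $\varepsilon$ for every $w$. Indeed, if $OPT<1/N$, any feasible output is that accurate. It is therefore an approximate best response.

Multiplicative weights (Freund and Schapire, 1999), used as in Krause *et al.* (2011), then needs $O(\varepsilon^{-2}\log n)$ calls. On minor-free networks with independent arcs, the resulting distribution has a worst-case detection probability within an additive $O(\varepsilon)$ of the best possible, in expectation.

## Conclusions

For detection likelihood with independent pipes, the $1-1/e$ barrier does not apply to planar or minor-free networks. When the optimum is at least inverse polynomial, any fixed accuracy is attainable in quasi-polynomial time, with cycles, arbitrary costs and failing sensors. We leave open whether polynomial time suffices, and whether the result extends to penalties that depend on random travel times.

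## Proofs

### Proof of Lemma 1

Start with unit weights. In each call, take $\pi$ proportional to the weights, and then double the weights of the rejected locations. After $T$ calls, the expected total weight is at most $ne^{\eta T}$. If $s$ is rejected $N_s$ times, its weight is $2^{N_s}$. Jensen's inequality gives $\mathbb EN_s\le(\ln n+\eta T)/\ln2\le3\eta T$. □

### Proof of Theorem 2

Add a node $\dagger$ and a *ghost arc* $s\to\dagger$ for each $s\in V$. This arc is open with probability $1$ if $s\in F_0$, and with probability $1-e^{-x_s}$ otherwise. Then $\mathrm{In}(F)$ is the set of nodes of $V$ that reach $\dagger$. Below, $\Pr$ refers to a configuration $\tilde\omega$ of this enlarged graph, and $\omega$ is an independent configuration of $G$.

A *state* $\xi$ consists of a set $Z\subseteq V$ and a set of *pending* arcs leaving $Z$, which includes all ghost arcs from $Z$. Let $J$ be the set of nodes, including $\dagger$, that reach $\dagger$ in $\tilde\omega$ by a path avoiding $Z$.

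- The state is *quiet* if no pending arc with head in $J$ is open in $\tilde\omega$.
- A node $s$ is *found* if $s\in Z$, or if some path open in $\omega$ starts with a pending arc, then avoids $Z\cup J$, and ends at $s$.

Put $u(\xi)=\Pr[\text{quiet}]$ and $a_s(\xi)=\Pr[\text{quiet and }s\text{ found}]$. The latter is a function of $\omega$.

**A first moment bound.** Every state satisfies
$$\sum_sx_s\,\mathbb E_\omega a_s\le\varphi(u).\tag{3}$$
To see this, let $Z^*$ consist of $Z$ and the nodes of $V$ reached in $\tilde\omega$ by paths that start with a pending arc and then avoid $Z$. The set $J$ and quietness are determined by the arcs with head in $J$. The other arcs have the same distribution in $\omega$ and $\tilde\omega$. So the left side of (3) equals $\mathbb E[x(Z^*);\text{quiet}]$.

The state is quiet exactly when all ghost arcs from $Z^*$ are closed. Given the ordinary arcs, this has probability at most $e^{-x(Z^*)}$. Hence $\mathbb E[e^{x(Z^*)}\mid\text{quiet}]\le1/u$, and Jensen's inequality gives (3).

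**The entropy bound.** Let $\Psi(t)=t\ln^2(1/t)+2t\ln(1/t)$. Then $\Psi''(t)=-2\ln(1/t)/t$, and $\Psi(t)\le2(1-t)$ on $[0,1]$. We claim that
$$\sum_sx_s\,\mathbb E_\omega\varphi(a_s)\le\Psi(u).\tag{4}$$
We use induction on the number of ordinary arcs that are pending or have their tail outside $Z$.

If no ordinary arc is pending, then $u$ is $0$ or $e^{-x(Z)}$, and $a_s=u\mathbf 1[s\in Z]$. The left side is then $u\ln^2(1/u)\le\Psi(u)$.

Otherwise, take an ordinary pending arc $e$ with head $z$ and probability $p$. Obtain $\xi_0$ by removing $e$ from the pending arcs. Obtain $\xi_1$ by adding $z$ to $Z$, removing the pending arcs into $z$, and adding all arcs from $z$ that leave the new set.

The states $\xi$ and $\xi_0$ have the same set $J$. The state $\xi_1$ is quiet exactly when $\xi_0$ is quiet and $z\notin J$, and in that case it also has the same set $J$. We may assume that $u_0=u(\xi_0)>0$, since otherwise both sides of (4) vanish. With $\beta=\Pr[z\in J\mid\xi_0\text{ quiet}]$, we have
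$$u_1=u(\xi_1)=u_0(1-\beta),\qquad u=u(\xi)=(1-p)u_0+pu_1.$$

Fix $s$ and the states in $\omega$ of all arcs other than $e$. Write $a=a_s(\xi_0)$ and $a'=a_s(\xi_1)$. Let $b$ be the part of the probability $a$ on which $z\in J$. Then $a'\ge a-b$. Moreover, $a_s(\xi)=a-pb$ if $e$ is closed in $\omega$, and $a_s(\xi)=a'+(1-p)b$ if it is open.

By concavity, $\varphi(a'+(1-p)b)-\varphi(a')$ can only grow when $a'$ is replaced by $a-b$. Averaging over the state of $e$ in $\omega$ therefore gives
$$\mathbb E\varphi(a_s(\xi))-(1-p)\varphi(a)-p\varphi(a')\le\varphi(a-pb)-(1-p)\varphi(a)-p\varphi(a-b)=a\,\Delta(b/a).$$
Here $\Delta(t)=\varphi(1-pt)-p\varphi(1-t)$ is nonnegative and nondecreasing on $[0,1]$. The right side is zero if $a=0$.

For fixed $\omega$, being found is a decreasing property of $J$. Contract $Z$ to one node, and keep only the pending arcs of $\xi_0$ at that node. Quietness says that this node does not reach $\dagger$. The inequality of van den Berg *et al.* now gives $b/a\le\beta$.

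Sum over $s$ with weights $x_s$ and average over $\omega$. By (3) and the induction hypothesis, the left side of (4) is at most
$$(1-p)\Psi(u_0)+p\Psi(u_1)+\ln(1/u_0)\,u_0\Delta(\beta).$$
We have $u_0\Delta(\beta)=\varphi(u)-(1-p)\varphi(u_0)-p\varphi(u_1)$. The function $\Psi-\ln(1/u_0)\varphi$ is concave on $[0,u_0]$. So the expression is at most $\Psi(u)$, which proves (4).

**Conclusion.** Take $Z=\{v\}$, with all arcs leaving $v$ pending. Then $a_s=\mathbb E_Pq_s(v,\omega)$ and $1-u=\Pr[v\in\mathrm{In}(F)]$. By concavity, $\mathbb E_P\varphi(q_s)\le\varphi(a_s)$. Add (3) and (4), use $\varphi(u)+\Psi(u)\le3(1-u)$, and average over $v$. □

### Proof of Lemma 2

**Choosing $F$ and $S_0$.** Given $\pi$, apply Theorem 2 with $x_s=\varepsilon^2B_0\pi_s/c_s$. Then $\mathbb Ec(P)\le\varepsilon^2B_0$. The set $P$ splits into at most $1+2c(P)/B_0$ groups of cost at most $B_0$, so $\mathbb ER(F)\le3\nu$. Hence
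$$\mathbb E\sum_s\pi_sH_s/c_s\le9\nu/(\varepsilon^2B_0).$$
Put $\Lambda_0=18\nu/(\varepsilon^3B_0)$ and test $H_s\le\Lambda_0c_s/2$. By Markov's inequality, the expected rejected mass is at most $\varepsilon$.

Choose a random outcome from Lemma 1, and let $S_0$ be its accepted set. Each location lies in $S_0$ with probability at least $1-3\varepsilon$. For $s\in S_0$, we have $\mathbb ER_{\Gamma_i}(\{s\})\le H_s\le\Lambda_0c_s$.

**Choosing $S_1$.** Define $\theta$ by $\ln(1/(2\theta))=18\varepsilon^{-5}$. Put $\gamma=\varepsilon^4\theta/18$, and draw $M=C\gamma^{-2}\ln n$ layers for a large constant $C$.

Let $u_s(t)$ be the probability, over $(v,\omega)$ and a uniform index $i$, that $q_s(v,\omega)<t$ and $v$ reaches $s$ in $\omega$ within $\Gamma_i$. Its expectation over the layers is at most $H_s/\ln(1/t)$. For $t\le2\theta$ and $s\in S_0$, this is at most $\varepsilon^2\nu c_s/B_0$.

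Simulation gives a test that accepts if $u_s(2\theta)\le\varepsilon\nu c_s/B_0$ and rejects if $u_s(\theta)>2\varepsilon\nu c_s/B_0$. We also test $R_{\Gamma_i}(\{s\})\le\Lambda c_s/2$ for all $i$; note that $\Lambda=2M\Lambda_0/\varepsilon$. Let $S_1$ be the set of members of $S_0$ that pass. Each of the two requirements fails with probability at most $\varepsilon$. This proves (a) and (b).

**Uniform accuracy.** Fix $(v,\omega)$ and a nonempty set $T$. Compare the fraction of layers in which $v$ reaches $T$ with its expectation. By Hoeffding's inequality, they differ by more than $\gamma|T|$ with probability at most $2e^{-2M\gamma^2|T|^2}$. The sum of these probabilities over all $T$ is negligible. So, except with negligible probability over the layers, the deviation is at most $\gamma|T|$ for all $T$, outside a negligible measure of pairs $(v,\omega)$.

Apply this to $T=\{s\in A:q_s(v,\omega)\ge\theta\}$. Its expected size is at most $\sum_{s\in A}H_s/\theta\le\Lambda_0B_0/\theta$. The resulting error is at most $\varepsilon\nu$ plus a negligible term. The other sensors of $A$ add at most $2\varepsilon\nu$ to the sampled score and at most $\varepsilon^2\nu$ to the true score. Together with (1), this proves (c). □

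### Proof of Theorem 3

Let $D=C\eta^{-1}\ln n$ for a large constant $C$. A fixed set of $x$-mass above $D$ misses $P$ with probability at most $n^{-C}$. So we may fix a set $P$ such that, for every node $y$,
$$\Pr[x(\mathrm{Out}(y))>D,\ \mathrm{Out}(y)\cap P=\emptyset]\ \text{ is negligible.}\tag{5}$$
Write $J=\mathrm{In}(F\cup P)$ and $p_s(Y)=\Pr[Z_s\cap Y\ne\emptyset]$. Note that $x(V)\le b$.

**Step 1: a cut or a flow.** Polynomially many sampled configurations give empirical versions $\tilde p_s$ whose error is negligible for all $s$ and $Y$ simultaneously. The functions
$$\kappa_s(Y)=\min\{\pi_s,\ 2x_s\tilde p_s(Y)/K_0\}$$
are nondecreasing and submodular. For $Y\subseteq U$, put
$$\mathrm{cap}(Y)=\sum_{s\in Y}\kappa_s(U\setminus Y)+\sum_{s\in U\setminus Y}\kappa_s(Y).$$
This function is subadditive. A location that violates (2) contributes $\pi_s$, so it suffices to find a balanced cut of capacity at most $\eta$.

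We will show that for every $U^*\subseteq U$ with $|U^*|\ge2$, we can find a set $Y$ with
$$0<|Y\cap U^*|\le|U^*|/2,\qquad\mathrm{cap}(Y)\le\eta\,|Y\cap U^*|/|U^*|.\tag{6}$$
Start with $U^*=U$, and remove such sets until $|U^*|\le2|U|/3$. Fewer than $2|U|/3$ nodes are removed, and the union of the sets $Y$ has capacity at most $\eta$. This is the required cut.

To obtain (6), minimize the convex function
$$\sum_s\int_0^\infty\kappa_s(\{y:\rho(s,y)>t\})\,dt$$
over semimetrics $\rho$ on $U$ in which two independent uniform points of $U^*$ have mean distance 1. This takes polynomial time. Let $\lambda^*$ be the minimum.

Bourgain's embedding (see Linial *et al.*, 1995) efficiently gives a 1-Lipschitz map $U\to\mathbb R$ under which this mean distance is $\Omega(1/\log n)$. The capacities of its threshold cuts integrate to at most $2\lambda^*$. So one side of some threshold cut satisfies (6), with $O(\lambda^*\log n)$ in place of $\eta$. For a suitable $L=O(\eta^{-1}\log n)$, we are done if $\lambda^*\le1/L$.

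Suppose that $\lambda^*>1/L$. We will find a $K_h$ minor. A *link* is a pair $(s,y)$ of distinct nodes of $U$ with $\pi_s>0$. It can be traversed in either direction. We claim that there is a random *route*, a path of links between two independent uniform points of $U^*$, whose usage probabilities $f_{sy}$ satisfy
$$\sum_{y\in Y}f_{sy}\le L\kappa_s(Y)\quad\text{for all }s\text{ and }Y.$$
This is the duality of Chekuri *et al.* (2012). If no such route existed, a separating hyperplane would give link lengths $\ell\ge0$ with mean shortest-path distance greater than $L\sum_s\int_0^\infty\kappa_s(\{y:\ell_{sy}>t\})\,dt$. Here we use the greedy formula for maximizing a linear function over a polymatroid. The shortest-path metric would then contradict $\lambda^*>1/L$.

A route has at most $L$ links in expectation. Discard the links with $f_{sy}<n^{-a}x_s$, where the constant $a$ is chosen so that a route uses a discarded link with probability at most $1/n$. For the other links put $r_{sy}=K_0f_{sy}/(8Lx_s)$. Taking $K_0\ge8L$, we obtain, for these links,
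$$r_{sy}\ge n^{-a},\qquad\sum_{y\in Y}r_{sy}\le\tfrac12p_s(Y),\qquad\sum_{s,y}x_sr_{sy}\le K_0.\tag{7}$$

**Step 2: a potential.** Fix $s$. Over the remaining links $(s,y)$, maximize
$$\sum_yr_{sy}t_y-\mathbb E\ln\Big(1+\sum_{y\in Z_s}e^{t_y}\Big).$$
Let $Y_\tau=\{y:t_y>\tau\}$. The expectation is at least $\int_0^\infty p_s(Y_\tau)\,d\tau\ge2\sum_yr_{sy}\max\{t_y,0\}$. So the objective is at most $-\sum_yr_{sy}|t_y|$, and a maximizer exists. Put $\alpha_{sy}=e^{t_y}$ for these links and $\alpha_{sy}=0$ otherwise. Write $\alpha_s(Y)=\sum_{y\in Y}\alpha_{sy}$. Stationarity gives
$$\mathbb E\,\frac{\alpha_{sy}\mathbf 1[y\in Z_s]}{1+\alpha_s(Z_s)}=r_{sy}.\tag{8}$$

These weights are not too large. Let $\tau\ge0$ and $\tau'=\tau+\ln(4n+4)$. If $Z_s$ meets $Y_{\tau'}$, then $\alpha_s(Z_s\cap Y_\tau)\ge\frac34(1+\alpha_s(Z_s))$. By (7) and (8), $p_s(Y_{\tau'})\le\frac23p_s(Y_\tau)$. A nonempty $Y_\tau$ has $p_s(Y_\tau)\ge n^{-a}$, so $t_y\le O(\log^2n)$ for all $y$. Fix $g=\Theta(\log^2n)$ such that $1+\ln(1+\alpha_s(V))\le g$ for all $s$.

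For an induced subgraph $\Gamma$, define
$$X_\Gamma=\sum_sx_s\ln\big(1+\alpha_s(\mathrm{In}_\Gamma(s))\big),\qquad m_\Gamma=\mathbb EX_\Gamma.$$
For $T\subseteq V$, put $m(T)=\mathbb E_J\,m_{G-J-T}$. We have $Z_s=\mathrm{In}_{G-J}(s)$ and $\ln(1+t)\le(1+\ln(1+t))\frac t{1+t}$. Thus (7) and (8) give $m(\emptyset)\le gK_0$.

If no open arc of $\Gamma$ leaves a set $I$, then no node of $I$ reaches a sensor outside $I$. In that case
$$X_\Gamma\le g\,x(I)+X_{\Gamma-I}.\tag{9}$$

**Step 3: a lower tail bound.** Call $\Gamma$ *shallow* if $\Pr[x(\mathrm{Out}_\Gamma(y))>D]$ is negligible for all $y$. By (5), $G-J$ is shallow except with negligible probability over $J$. Induced subgraphs of shallow graphs are shallow. We claim that for shallow $\Gamma$ and $\lambda>0$,
$$\ln\mathbb E\,e^{\lambda(m_\Gamma-X_\Gamma)}\le\lambda^2gD\,m_\Gamma+\lambda.\tag{10}$$

With $\sigma_s=\alpha_s(\mathrm{In}_\Gamma(s))$, write $X_\Gamma=\sum_yX^y$, where
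$$X^y=\sum_sx_s\,\alpha_{sy}\,\mathbf 1[y\in\mathrm{In}_\Gamma(s)]\,\frac{\ln(1+\sigma_s)}{\sigma_s}.$$
Terms with $\sigma_s=0$ are zero. Condition on $I=\mathrm{Out}_\Gamma(y)$ and on all arcs with tail in $I$, and denote this information by $\mathcal I$. The indicators in $X^y$ are now fixed. Since $\ln(1+t)/t$ is decreasing, $X^y$ is a decreasing function of the remaining arcs. So is $e^{-\lambda X_{\Gamma-I}}$.

By (9), Harris' inequality, and the fact that deleting a fixed set cannot increase $X_\Gamma$,
$$\mathbb E[X^ye^{-\lambda X_\Gamma}\mid\mathcal I]\ge e^{-\lambda gx(I)}\,\mathbb E[X^y\mid\mathcal I]\ \mathbb E\,e^{-\lambda X_\Gamma}.$$
Take expectations and sum over $y$. Since $X^y\le gb$ and $\Gamma$ is shallow,
$$-\frac{d}{d\lambda}\ln\mathbb E\,e^{-\lambda X_\Gamma}\ge(1-\lambda gD)\,m_\Gamma-1.$$
Integrating proves (10).

**Step 4: one obstacle does little damage.** Give the link $(s,y)$ its own configuration, drawn with density
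$$\frac{\alpha_{sy}\mathbf 1[y\in Z_s]}{r_{sy}\,(1+\alpha_s(Z_s))}$$
relative to the usual distribution. By (7) and (8), this is a probability density bounded by $n^a$. In this configuration, $y$ reaches $s$ but does not reach $P$. The *obstacle* of the link is $I=\mathrm{Out}(y)$, taken in the whole graph $G$. By (5), its expected $x$-mass is at most $D+1$.

Fix a shallow $\Gamma$. Under the usual distribution, let $\mathcal I$ again denote $I$ and the arcs with tail in $I$. Then (9) gives
$$m_\Gamma-m_{\Gamma-I}-g\,x(I)\le\mathbb E[m_\Gamma-X_\Gamma\mid\mathcal I].$$
By Jensen's inequality, the left side also obeys the exponential moment bound (10). Passing to the link's distribution multiplies that moment by at most $n^a$. Applying Jensen's inequality again, we obtain, for the obstacle of the link,
$$\mathbb E[m_\Gamma-m_{\Gamma-I}]\le\lambda gD\,m_\Gamma+1+\frac{a\ln n}{\lambda}+g(D+1).$$

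Take $\Gamma=G-J-T$, with $J$ independent of $I$. Average over $J$ and set $\lambda=K_0^{-1/2}$. For every fixed set $T$ and every remaining link,
$$\mathbb E\,[m(T)-m(T\cup I)]=O\big(g^2D\sqrt{K_0}\big).\tag{11}$$

Say that $T$ *blocks* the link $(s,y)$ if, in the link's configuration, every open path from $y$ to $s$ meets $T$. Using $\ln\frac{1+t}{1+t'}\ge\frac{t-t'}{1+t}$, we get
$$m(\emptyset)-m(T)\ge\sum_{s,y}x_sr_{sy}\Pr[T\text{ blocks }(s,y)]=\frac{K_0}{8L}\sum_{s,y}f_{sy}\Pr[T\text{ blocks }(s,y)].\tag{12}$$

**Step 5: building the minor.** Choose independent uniform terminals $z_i$ and $z_{\{i,j\}}$ in $U^*$, for distinct $i,j\in\{1,\dots,h\}$. Given the terminals, independently draw a route from $z_i$ to $z_{\{i,j\}}$ for each ordered pair $(i,j)$. Given the routes, draw an independent configuration for each occurrence of a link that was not discarded.

Call the routes $(i,j)$ and $(k,l)$ *unrelated* if $i\ne k$ and $\{i,j\}\ne\{k,l\}$. Let $T_{ij}$ be the union of the obstacles on all routes unrelated to $(i,j)$. This set is independent of the route $(i,j)$ and its configurations.

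Adding the obstacles one at a time, (11) gives $\mathbb E[m(\emptyset)-m(T_{ij})]=O(h^2Lg^2D\sqrt{K_0})$. By (12), the probability that some route $(i,j)$ has a link blocked by $T_{ij}$ is
$$O\big(h^4L^2g^2D/\sqrt{K_0}\big).$$
For $K_0=C_h(L^2g^2D)^2$ with $C_h$ large, this is less than $3^{-h^2}/2$.

Split $U^*$ into two parts, each containing at least a third of it. With probability at least $3^{-h^2}$, all $z_i$ lie in the first part and all $z_{\{i,j\}}$ lie in the second. So there is an outcome in which every route is nonempty and no link on a route is discarded or blocked.

In this outcome, replace each link of route $(i,j)$ by an open path that avoids $T_{ij}$. That path lies inside the link's own obstacle. We obtain undirected paths $P_{ij}$ from $z_i$ to $z_{\{i,j\}}$, and unrelated paths are vertex-disjoint.

For $i<j$, cut $P_{ji}$ just before it first meets $P_{ij}$. It keeps its first node $z_j$, since $z_j$ lies on $P_{jk}$ for a third index $k$ and hence is not on $P_{ij}$. The $h$ sets $\bigcup_jP_{ij}$ are now disjoint, connected and pairwise adjacent. They form a $K_h$ minor, a contradiction. □

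### Proof of Theorem 4

**Exploring in phases.** We grow a set $Z$ from $\emptyset$ to $\mathrm{Out}_\Gamma(v)$. A *phase* of a cell $Q$ first adds $v$ if $v\in Q$. It then repeatedly examines an unexamined arc from $Z$ into $Q$, and adds the head if the arc is open. The phase ends when no such arc is left.

Let the schedule $\Pi_0$ be one phase of $Q_0$. Let $\Pi_j$ consist of $n+1$ repetitions of "$\Pi_{j-1}$, then a phase of $Q_j$". One repetition adds no node, and nothing changes in the later repetitions. Hence, at the end of any copy of $\Pi_j$, all arcs from $Z$ into $W_j$ have been examined. We run $\Pi_k$, which has $\exp(O(\log^2n))$ phases.

A *state* records $v$, the position in the schedule, and the examined arcs with their outcomes. We can continue from a state by reading the unexamined arcs from a fresh configuration. A *hit* is a phase that adds a sensor of $A\cup C$. It is an $A$-hit if its cell is $Q_0$, and a $C$-hit otherwise.

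Suppose we continue from the state right after a hit in $Q_j$. Then:

- (i) Every node of a cell $Q_i$ that is added later escapes $Q_i$ in the fresh configuration.
- (ii) If $j\ge1$, every node of $U$ that is added later escapes $W_{j-1}$ in the fresh configuration.

Indeed, such a node ends a path of unexamined open arcs that starts in $Z$. All arcs from $Z\cap Q_i$ into $Q_i$ have been examined, so the path cannot lie within $Q_i$. A phase of $Q_j$ directly follows a copy of $\Pi_{j-1}$. So all arcs from $Z\cap W_{j-1}$ into $W_{j-1}$ have been examined as well, which gives (ii).

**A formula for the marginal value.** Let $\ell(\xi)$ be the probability that the continuation from $\xi$ has a hit and that its last hit is an $A$-hit. Let $\xi_v$ be the initial state for $v$.

Draw $v$ from $w$ and run the exploration. Let $\mu_j$ be the subprobability distribution of the state after the first $C$-hit, on the event that this hit is in $Q_j$. It does not depend on $A$. Its mass satisfies $m_j\le R_\Gamma(C\cap Q_j)\le\Lambda b_j$.

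Split the event that the last hit is an $A$-hit according to whether a $C$-hit occurs. This gives
$$R_\Gamma(A\cup C)-R_\Gamma(C)=\sum_vw_v\,\ell(\xi_v)-\sum_{j=1}^k\int\ell\,d\mu_j.\tag{13}$$
By (ii), the probability of an $A$-hit from any state in the support of $\mu_j$ is at most $Kb/b_j$.

Put $\gamma=\delta/(C'kK^2)$ and $M'=C'\gamma^{-2}\ln n$, for a large constant $C'$.

**Sampling the states.** Round $m_j$ down to a multiple $\tilde m_j$ of $\gamma\Lambda b_j$. This changes the $j$-th integral by at most $\gamma K\Lambda b$. If $\tilde m_j>0$, draw $M'$ independent states $\xi_{ji}$ from $\mu_j/m_j$.

Fix a fresh configuration and a set $T\subseteq U$. Consider the indicator that the continuation with sensors $T\cup C$ has a last hit in $U$. It vanishes when $T=\emptyset$. Apply Hoeffding's inequality and a union bound, as in the proof of Lemma 2. Its average over the $\xi_{ji}$ is within $\gamma|T|$ of its mean, for all $T$ simultaneously. The exceptional samples and configurations have negligible probability and do not depend on $A$.

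By (ii), we may take $T$ to be the set of sensors of $A$ that escape $W_{j-1}$. Its expected size is at most $Kb/b_j$. Hence, for all admissible $A$,
$$\Big|\frac{\tilde m_j}{M'}\sum_i\ell(\xi_{ji})-\int\ell\,d\mu_j\Big|\le3\gamma K\Lambda b.\tag{14}$$

**Sampling the context.** The function $\ell$ still depends on $C$. Continue from $\xi$ until the first $A$-hit, and call the resulting state $\xi'$. Then $\ell(\xi)=\mathbb E[\psi(\xi');\ \xi'\text{ exists}]$. Here $\psi(\xi')$ is the probability that a further continuation has no hit or ends with an $A$-hit.

Write the fresh configuration for this further continuation as $(\alpha,\beta)$, where $\alpha$ consists of the arcs with head in $U$. By (i), only the sensors that escape their own cells matter. For $A$, these form a set $A(\alpha)$ of expected size at most $K$. For $C$, they form a set $C(\beta)$ of expected size at most $kK$.

Draw independent samples $\beta_1,\dots,\beta_{M'}$. Define $\hat\psi$ and $\hat\ell$ by replacing the expectation over $\beta$ with the average over the pairs $(\beta_i,C(\beta_i))$.

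Fix $\xi$, the configuration of the first continuation, and $\alpha$. Whatever $A$ is, there are at most $n$ possible states $\xi'$. Apply Hoeffding's inequality, with deviation $\gamma(1+|T|)$, to each such state and each possible value $T$ of $A(\alpha)$. The exceptions are again negligible. Since $\alpha$ is independent of the first continuation, we obtain, up to a negligible term,
$$|\hat\ell(\xi)-\ell(\xi)|\le\gamma(1+K)\Pr[\text{an }A\text{-hit occurs from }\xi].\tag{15}$$
Except with negligible probability, this holds for all admissible $A$ and all states $\xi_v$ and $\xi_{ji}$.

Define
$$\Phi(A)=\sum_vw_v\,\hat\ell(\xi_v)-\sum_j\frac{\tilde m_j}{M'}\sum_i\hat\ell(\xi_{ji}).$$
With these coefficients, taken in absolute value, the probabilities in (15) sum to at most $R_\Gamma(A)+kK\Lambda b\le(1+kK)\Lambda b$. By (13)–(15), the error of $\Phi$ is $O(\gamma kK^2\Lambda b)$. This is at most $\delta\Lambda b$.

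**Enumerating without knowing $C$.** Draw the $\beta_i$ in advance. For each pair $(j,i)$, also draw a polynomially long sequence of independent pairs $(v,\omega)$.

If $\tilde m_j>0$, then $m_j\ge n^{-O(1)}$. So, except with negligible probability, the sequence contains a pair whose first $C$-hit is in $Q_j$. The first such pair yields a state $\xi_{ji}$ with the required distribution. That state is specified by an index in the sequence and a position in the schedule.

By Markov's inequality, $\sum_i|C(\beta_i)|\le2M'kK/\delta$ with probability at least $1-\delta/2$. In that case, polylogarithmically many bits describe all the numbers $\tilde m_j\le1$, the states $\xi_{ji}$ and the sets $C(\beta_i)$. The family consists of the functions $\Phi$ for all such descriptions. Each can be evaluated by simulation. □

### Proof of Theorem 1

**Running time.** There are $n^{O(1/\varepsilon)}$ guesses. The recursion has depth at most $d$, and each call has polynomially many children. Step 4 bounds the size of each list by $\exp(C_{h,\varepsilon}(\log n)^{O(1)})$, regardless of the sizes of the children's lists. This gives the stated running time. The output is feasible by construction.

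**The reference tree.** Assume that the guesses are correct, and condition on $(F,S_0)$ from Lemma 2. Starting at the root, choose a uniformly random outcome in step 1 of each call. Give each child with set $U'$ the budget $c(O\cap S_0\cap U')$. This selects a binary tree of calls. The budgets at each depth sum to at most $B_0$.

The tree and its sets $P$ are chosen without looking at the layers. Given the tree, each layer of a call with set $F$ is therefore distributed as $G-\mathrm{In}(F)$. This follows by induction from the conditioning property used for (1).

**Transforming the optimum.** Start with $Y=O\cap S_1$. We process the tree recursively, and measure $\hat R(Y)$ in the layers of the current call. At a leaf, $Y\cap U$ is already in the returned list. At any other call, we do the following.

1. Switch to the child layers.
2. Remove from $Y\cap U$ the sensors that are no longer usable.
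3. Process the first child, and then the second.
4. Switch back to this call's layers. This cannot decrease the score.
5. Replace $Y\cap U$, which is now one of the unions formed by this call, by the best member of the returned list.

At the end, $Y$ is the placement $A$ returned by the root. We bound the expected losses in items 1, 2 and 5.

*Switching layers.* The fresh configurations are independent of $Y$. By (1) and monotonicity, the expected loss in layer $\Gamma_i$ is at most $R_{\Gamma_i}(P)$. We have $P\subseteq S_0$ and $\mathbb Ec(P)\le\eta b$, and $\Gamma_i$ is a subgraph of a root layer. By Lemma 2(b), the expected loss is at most $\eta\Lambda b$.

*Removing sensors.* Fix $s\in O\cap S_0$. By Lemma 1, it is rejected by one of the chosen cuts with probability at most $6d\eta$.

Condition on a tree in which this does not happen. Consider a call with budget $b$, and let $U'$ be the part containing $s$. If the region of $s$ leaves $U'$, it meets the opposite part of this cut or of an ancestor's cut. Regions and budgets only shrink along the tree. So the probability that $s$ escapes $U'$ in a child layer has expectation at most $2dK_0c_s/b$.

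By Markov's inequality, $s$ fails one of the $M$ tests at this call with probability at most $4MdK_0/K=\eta$. Overall, $s$ is removed with probability at most $7d\eta$. Its removal loses at most $\Lambda c_s$, by Lemma 2(b).

*Replacing a union.* At the root, the loss is negligible. Consider any other call. Deleting nodes cannot increase escape probabilities, so the usability tests make every union admissible. The context $Y\setminus U$ is admissible as well. Its part in $Q_j$ consists of sensors usable in the call for $Q_j$, and costs at most $b_j$.

This context is independent of the families generated at the current call. With probability at least $1-M\delta$, every layer has an accurate function. The replacement then loses at most $4\delta\Lambda b$, including evaluation errors. Otherwise, it loses at most $\Lambda b$, since the list contains $\emptyset$. The expected loss is $O(\eta\Lambda b)$.

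**Conclusion.** Summing over the tree gives
$$\mathbb E\hat R(A)\ge\mathbb E\hat R(O\cap S_1)-O(d\eta\Lambda B_0)=\mathbb E\hat R(O\cap S_1)-O(\varepsilon\nu).$$
We now apply Lemma 2(c), and then Lemma 2(a) with submodularity:
$$\mathbb ER(F\cup A)\ge\mathbb ER\big(F_0\cup(O\cap S_1)\big)-O(\varepsilon\nu)\ge(1-5\varepsilon)R(F_0\cup O)-O(\varepsilon\nu).$$

It remains to account for the event $c(P)>n$, where $P$ is the set from Lemma 2. This event has probability at most $2\varepsilon$. Splitting $P$ into affordable groups gives $R(F\cup A)\le(2+2c(P)/B_0)\,OPT$. So the event contributes $O(\varepsilon)\,OPT$ to the expectation.

The output therefore has expected score at least $(1-O(\varepsilon))\,OPT$. Rescaling $\varepsilon$ completes the proof. □
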